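\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Conditional Convergence of an Augmented High Order Compact Scheme for Biharmonic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Pan, Qian and Wang recently analyzed an augmented high-order compact (HOC) scheme for the clamped biharmonic equation on a rectangle or a box. Their convergence theorem says that an $O(h^{7/2})$ discrete $L^2$ error in the augmented boundary variable leads to an $O(h^{7/2})$ maximum-norm error in the solution. We give a simpler, self-contained proof. We extend the boundary error linearly in the normal direction, so that its normal second difference vanishes. One elementary eigenvalue inequality then gives every stability estimate needed, in two and three dimensions at once. Like the original, our proof assumes the bound on the augmented variable and uses the consistency of the equation for $\Delta u$, which holds when $\Delta u\in C^6$. The original statement lists only $u\in C^6$. We show by an example, on a sequence of grids, that the consistency requirement cannot be omitted even for $u\in C^7$.
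\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item A linear extension replaces the modal recurrences and their decay estimates.
\item One argument covers rectangles and boxes, unequal step sizes, and any set of clamped faces.
\item The consistency assumption implicit in the original theorem is made explicit.
\end{itemize}

\section{Introduction}

The deflection of a thin plate and the stream function of a slow viscous flow both satisfy a biharmonic equation. Under clamped boundary conditions, $u$ and its normal derivative are known on the boundary, but $\Delta u$ is not. This complicates both the design and the analysis of difference schemes.

Such schemes are of two kinds. Those of the first kind approximate $\Delta^2$ directly; see M\"uller, Schweiger and S\"uli~\cite{MSS} for an error analysis on a cube. Those of the second kind solve two Poisson equations, for $u$ and for $v=\Delta u$, and go back to Smith~\cite{Smith} and Ehrlich~\cite{Ehrlich}. Pan, Li, Li and Fu~\cite{PLLF} constructed a fourth-order compact scheme of this type. With a different boundary equation, Li, Pan, Qian and Wang~\cite{LPQW} obtained a fast solver in which the missing boundary values of $v$ form an augmented variable $q$. Their convergence result \cite[Theorem~1]{LPQW} is the subject of this paper. We know of no proof of it other than theirs.

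The core of that proof is an $L^2$ bound for a discrete harmonic function in terms of its boundary values \cite[Lemma~3]{LPQW}. It is obtained by solving a recurrence for each tangential mode in hyperbolic functions, bounding the decay rates from below, summing geometric series, and applying a Parseval identity on the face. This is done in two dimensions and then adapted to three. A maximum-norm estimate, based on discrete $H^2$ regularity and a discrete Sobolev embedding, is quoted as standard. Finite element counterparts of the $L^2$ bound are derived through very weak solutions and duality; see, for example,~\cite{PV}.

We keep the error equations of~\cite{LPQW}, and also the plan of estimating the error of $v$ in $L^2$ before that of $u$ in the maximum norm. The rest changes as follows.
\begin{itemize}
\item No recurrence is solved and no decay is estimated. A function that is linear in the normal direction sees only the tangential part of the discrete Laplacian. That part is at most three times the whole operator, and the $L^2$ bound follows at once.
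\item The same eigenvalue inequality gives the maximum-norm estimate, so no regularity or embedding theorem is quoted.
\item The proof in~\cite{LPQW} uses an $O(h^4)$ truncation error for the $v$-equation, which does not follow from the stated hypothesis $u\in C^6$. We require only $O(h^{7/2})$, and we show that this requirement cannot be dropped.
\end{itemize}
The individual tools are classical. For the sine diagonalization of compact operators and eigenvalue bounds of the kind used here, see~\cite{Samarskii} and \cite[Section~3]{ZK}. Linear extension from a face is the basic step of blending-function interpolation~\cite{GH}. Our contribution is the observation that these two tools suffice.

Section~2 recalls the scheme, Section~3 contains the whole convergence proof, and Section~4 concludes. The example on regularity, which the proof does not use, is in the appendix.

\section{The augmented HOC scheme}

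Let $\Omega=\prod_{i=1}^d[0,l_i]$ with $d=2$ or $3$. The sides of a rectangle are also called faces. We consider
\begin{equation}\label{eq-pde}
\Delta^2u=f\ \text{ in }\Omega,\qquad
u=g_D\ \text{ on }\partial\Omega,\qquad
u_{\bf n}=g_N\ \text{ on }\partial\Omega_1,\qquad
\Delta u=g_L\ \text{ on }\partial\Omega_2 .
\end{equation}
Here $\partial\Omega_1$ is a union of faces, called clamped, and $\partial\Omega_2$ consists of the remaining faces, if any. We put $v=\Delta u$ and $q=v|_{\partial\Omega_1}$.

\subsection{HOC finite difference discretization}

Let $\Omega_h$ be the Cartesian grid with steps $h_i=l_i/N_i$, where $N_i\ge3$, and let $h=\max_i h_i$. Its interior and boundary points form the sets $\Omega_h^0$ and $\partial\Omega_h$. For a face $F$, let $F_h$ be the set of grid points in the relative interior of $F$. Let $\Gamma_h$ be the union of the $F_h$ over the clamped faces.

With $\delta_i^2$ the centered second difference quotient in $x_i$, the compact Laplacian and the weighting operator are\footnote{These are the usual nine-point and nineteen-point operators. The stencils displayed in~\cite{LPQW} contain two misprints. The three-dimensional one has the prefactor $1/2$ in place of $1/12$. The two-dimensional one is shown with five points, although the appendix there computes with the nine-point operator.}
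\begin{equation}\label{eq-ops}
L_h=\sum_{i=1}^d\delta_i^2\Big(I+\sum_{j\ne i}\frac{h_j^2}{12}\delta_j^2\Big),
\qquad
M=I+\sum_{j=1}^d\frac{h_j^2}{12}\delta_j^2 .
\end{equation}
The scheme of~\cite{LPQW} seeks $U,V$ on $\Omega_h$ and $Q$ on $\Gamma_h$ with
\begin{equation}\label{eq-scheme}
\begin{aligned}
L_hU&=MV\ \text{ in }\Omega_h^0, &\qquad U&=g_D\ \text{ on }\partial\Omega_h,\\
L_hV&=Mf\ \text{ in }\Omega_h^0, &\qquad V&=Q\ \text{ on }\Gamma_h,\quad V=v\ \text{ on }\partial\Omega_h\setminus\Gamma_h .
\end{aligned}
\end{equation}
The values of $v$ used here are known: they are given by $g_L$ or, where two faces meet, by tangential derivatives of $g_D$. An augmented equation on each clamped face closes the system. On $x_1=0$ it reads
\begin{equation}\label{eq-aug}
Q=\frac1{h_1^2}\Big(-\frac{85}{18}U_0+6U_1-\frac32U_2+\frac29U_3\Big)
+\frac{11}{3h_1}g_N+\sum_{i\ge2}\partial_i^2g_D,
\end{equation}
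where $U_m$ denotes $U$ on the layer $x_1=mh_1$. As in~\cite{LPQW}, this equation enters the convergence theorem only through the hypothesis on $q-Q$.

\subsection{Norms and truncation errors}

For $w$ on $\Omega_h$, and for $g$ on a face $F$ normal to the $x_i$-axis, set
\[
\|w\|_\infty=\max_{\Omega_h}|w|,\qquad
\|w\|_2^2=h_1\cdots h_d\sum_{\Omega_h}w^2,\qquad
\|g\|_{2(F_h)}^2=\frac{h_1\cdots h_d}{h_i}\sum_{F_h}g^2 .
\]
Summing the last expression over the clamped faces defines $\|g\|_{2(\Gamma_h)}^2$. Functions defined only on $\Omega_h^0$, such as $L_hw$ and $Mw$, are extended by zero. The weights of $M$ are nonnegative and sum to one, so $\|Mw\|_2\le\|w\|_2$.

The truncation errors are $T^u=L_hu-Mv$ and $T^v=L_hv-Mf$. For $w\in C^6(\Omega)$, Taylor's formula shows that both $L_hw$ and $M\Delta w$ equal $\Delta w+\frac1{12}\sum_jh_j^2\partial_j^2\Delta w+O(h^4)$. Hence
\begin{equation}\label{eq-cons}
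\|T^u\|_2=O(h^4)\ \text{ if }u\in C^6(\Omega),\qquad
\|T^v\|_2=O(h^4)\ \text{ if }\Delta u\in C^6(\Omega).
\end{equation}

\section{Convergence analysis}

Write $E^u=u-U$, $E^v=v-V$ and $E^q=q-Q$ for the errors at the grid points. Throughout this section, $C$ denotes constants that depend only on $\Omega$.

\begin{theorem}\label{thm-main}
Let $u\in C^6(\Omega)$ solve \eqref{eq-pde}, and let $(U,V,Q)$ satisfy \eqref{eq-scheme}. Then
\begin{equation}\label{eq-main}
\|E^u\|_\infty\le C\big(\|E^q\|_{2(\Gamma_h)}+\|T^u\|_2+\|T^v\|_2\big).
\end{equation}
Consequently, on any family of grids with $\|E^q\|_{2(\Gamma_h)}=O(h^{7/2})$ and $\|T^v\|_2=O(h^{7/2})$,
\[
\|E^u\|_\infty=O(h^{7/2}).
\]
The condition on $T^v$ holds whenever $\Delta u\in C^6(\Omega)$.
\end{theorem}

\begin{remark}
This is \cite[Theorem~1]{LPQW} with its consistency assumption written out. The proof there invokes the stronger bound $\|T^v\|_2=O(h^4)$. Proposition~\ref{prop-ex} in the appendix shows that the implication is false if the condition on $T^v$ is deleted.
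\end{remark}

We use two lemmas. Let $X_h$ be the space of grid functions that vanish on $\partial\Omega_h$. The first lemma is standard, and the simplification lies in the proof of the second.

\begin{lemma}\label{lem-inf}
Every $w\in X_h$ satisfies $\|w\|_2+\|w\|_\infty\le C\|L_hw\|_2$.
\end{lemma}

\begin{lemma}\label{lem-ext}
Let $F$ be a face normal to the $x_i$-axis, and let $g$ be a function on $F_h$. There is a grid function $H$ with $L_hH=0$ in $\Omega_h^0$, $H=g$ on $F_h$ and $H=0$ on $\partial\Omega_h\setminus F_h$, such that
\[
\|H\|_2\le4\sqrt{l_i}\,\|g\|_{2(F_h)} .
\]
\end{lemma}

\subsection{An eigenvalue inequality and the two lemmas}

The functions
\[
\phi_k(x)=\prod_{i=1}^d\sqrt{\frac2{l_i}}\,\sin\frac{k_i\pi x_i}{l_i},\qquad 1\le k_i<N_i,
\]
form an orthonormal basis of $X_h$. They satisfy $-\delta_i^2\phi_k=a_i\phi_k$, where
\[
a_i=\frac4{h_i^2}\sin^2\frac{k_i\pi}{2N_i},
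\qquad\text{so that}\qquad
\frac{4k_i^2}{l_i^2}\le a_i\le\frac4{h_i^2}.
\]
By \eqref{eq-ops}, $L_h\phi_k=-\lambda_k\phi_k$ with
\[
\lambda_k=\sum_{i=1}^da_i\Big(1-\sum_{j\ne i}\frac{h_j^2a_j}{12}\Big).
\]
Let $L_h'$ be the operator obtained from $L_h$ by deleting all terms that contain $\delta_1^2$. Then $L_h'\phi_k=-\lambda_k'\phi_k$, where $\lambda_k'$ is given by the same formula with $a_1$ replaced by $0$. Since $d\le3$, every bracket in either formula lies in $[\frac13,1]$. Therefore
\begin{equation}\label{eq-eig}
0\le\lambda_k'\le a_1+\dots+a_d\le3\lambda_k .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-inf}]
By \eqref{eq-eig}, $\sum_k\lambda_k^{-2}\le C\sum_k|k|^{-4}\le C$, again because $d\le3$. For $w=\sum_kc_k\phi_k$, the Cauchy--Schwarz inequality gives
\[
\|w\|_\infty\le C\sum_k|c_k|
\le C\Big(\sum_k\lambda_k^{-2}\Big)^{1/2}\Big(\sum_k\lambda_k^2c_k^2\Big)^{1/2}
\le C\|L_hw\|_2 .
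\]
Finally, $\|w\|_2\le|\Omega|^{1/2}\|w\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-ext}]
By symmetry we may take $F=\{x_1=0\}$. Set $g=0$ on the relative boundary of $F$, and define
\[
G(x)=\Big(1-\frac{x_1}{l_1}\Big)\,g(x_2,\dots,x_d).
\]
This function has the required boundary values, and $\|G\|_2^2\le l_1\|g\|_{2(F_h)}^2$. Expand its interior values as $\sum_kc_k\phi_k$, so that $\sum_kc_k^2\le\|G\|_2^2$. The expansion equals $G$ at every grid point with $0<x_1<l_1$, since both vanish on the lateral faces.

As $G$ is linear in $x_1$, we have $\delta_1^2G=0$ and thus $L_hG=L_h'G$. The operator $L_h'$ couples only points with the same $x_1$, so it may be applied to the expansion:
\[
L_hG=-\sum_k\lambda_k'c_k\phi_k\quad\text{in }\Omega_h^0 .
\]
Hence
\[
H=G-\sum_k\frac{\lambda_k'}{\lambda_k}\,c_k\phi_k
\]
satisfies $L_hH=0$ and has the boundary values of $G$. By \eqref{eq-eig}, $0\le\lambda_k'/\lambda_k\le3$, so $\|H\|_2\le4\|G\|_2$.
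\end{proof}

\subsection{Convergence in two and three dimensions}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By \eqref{eq-scheme} and the definition of the truncation errors,
\[
L_hE^u=ME^v+T^u,\qquad L_hE^v=T^v\qquad\text{in }\Omega_h^0 .
\]
Moreover $E^u\in X_h$, while $E^v$ equals $E^q$ on $\Gamma_h$ and vanishes on the rest of $\partial\Omega_h$. Apply Lemma~\ref{lem-ext} to $E^q$ on each clamped face, and let $H$ be the sum of the resulting functions, of which there are at most six. Then $E^v-H\in X_h$ and $L_h(E^v-H)=T^v$. The two lemmas give
\[
\|E^v\|_2\le\|H\|_2+\|E^v-H\|_2\le C\big(\|E^q\|_{2(\Gamma_h)}+\|T^v\|_2\big).
\]
Using Lemma~\ref{lem-inf} once more,
\[
\|E^u\|_\infty\le C\|ME^v+T^u\|_2\le C\big(\|E^v\|_2+\|T^u\|_2\big).
\]
This proves \eqref{eq-main}. The remaining assertions follow from \eqref{eq-cons}.
\end{proof}

\begin{remark}
Avoiding the modal recurrence also removes a case distinction. For $d=3$ and equal steps, the off-diagonal coefficient of that recurrence is proportional to $1+\cos\theta_2+\cos\theta_3$, where $\theta_j=k_j\pi/N_j$. It can be zero or negative, so hyperbolic sines with a real decay rate do not describe all modes. Inequality \eqref{eq-eig} holds for every mode and every ratio of step sizes.
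\end{remark}

\begin{remark}
It is noted in~\cite{LPQW} that the analysis extends to $\Delta(\alpha\Delta u)=f$ with $\alpha\ge\alpha_0>0$. So does ours. Here $v=\alpha\Delta u$, the first equation of the scheme is $L_hU=M(V/\alpha)$, and $T^u=L_hu-M(v/\alpha)$. The only change in the proof is the bound $\|M(E^v/\alpha)\|_2\le\alpha_0^{-1}\|E^v\|_2$. Thus \eqref{eq-main} holds with a constant depending on $\Omega$ and $\alpha_0$.
\end{remark}

\section{Conclusions}

The conditional convergence of the augmented HOC scheme on rectangles and boxes follows from consistency, a linear extension of the boundary error, and the inequality \eqref{eq-eig}. The estimate \eqref{eq-main} loses no power of $h$. For $u\in C^8(\Omega)$, an $O(h^4)$ bound on the error of the augmented variable would therefore give fourth-order convergence. As in~\cite{LPQW}, the bound on that error is a hypothesis, and we have not proved it.

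\appendix
\section{The consistency assumption cannot be omitted}

By \eqref{eq-cons}, the condition on $T^v$ is automatic for $u\in C^8(\Omega)$. The following construction, of the usual gliding hump type, shows that $C^7$ regularity cannot take its place. It exploits the fact that the scheme sees $f$ only at grid points.

\begin{proposition}\label{prop-ex}
Let $\Omega=[0,1]^d$, $d=2,3$, with any set of clamped faces. There are a function $u\in C^7(\Omega)$, vanishing near $\partial\Omega$, and a sequence of grids with equal steps $h\to0$, with the following property. On each of these grids, the scheme \eqref{eq-scheme}--\eqref{eq-aug} with the data of $u$ has a solution for which
\[
E^q=0\qquad\text{and}\qquad\|E^u\|_\infty\ge\tfrac12h^{13/4}.
\]
In particular, $\|E^u\|_\infty$ is not $O(h^{7/2})$.
\end{proposition}

\begin{proof}
Let $K=(\frac13,\frac23)^d$. Fix $\chi\in C_c^\infty(K)$ equal to $1$ near the center of $K$. Fix a smooth $\eta$, supported in the open unit ball, with $\eta(0)=0$ and $\Delta^2\eta(0)=1$. We regard $L_h$ and $M$ as commuting operators on functions on $\mathbb R^d$. Applied to a fixed function in $C_c^\infty$, they satisfy
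\begin{equation}\label{eq-exp}
M^2=I+\tfrac{h^2}6\Delta+O(h^4),\qquad
L_h^2=\Delta^2+\tfrac{h^2}6\Delta^3+O(h^4).
\end{equation}

Start from $u_0=0$ and $p_0=11$. Suppose that $p_{n-1}$ and $\psi=u_{n-1}\in C_c^\infty(K)$ have been chosen. For a prime $p_n>p_{n-1}$, put $h=1/p_n$, $\rho=h/p_{n-1}$, and
\[
Y=\psi-\tfrac{h^2}6\Delta\psi+h^{13/4}\chi,\qquad
r=L_h^2Y-\Delta^2\psi,\qquad
u_n(x)=\psi(x)+\rho^4\sum_{y\in\Omega_h^0}r(y)\,\eta\Big(\frac{x-y}\rho\Big).
\]
By \eqref{eq-exp}, $r=O(h^{13/4})$ and $M^2Y=\psi+h^{13/4}\chi+O(h^4)$ uniformly, with constants independent of $p_n$. The open balls $B(y,\rho)$, $y\in\Omega_h^0$, are disjoint. Hence $\|u_n-\psi\|_{C^7}=O(\rho^{-3}h^{13/4})=O(h^{1/4})$. We may therefore fix $p_n$ so large that
\begin{equation}\label{eq-choice}
\|u_n-u_{n-1}\|_{C^7}\le2^{-n},\qquad
\max_{\Omega_h}|M^2Y-\psi|\ge\tfrac12h^{13/4},
\end{equation}
and so that $u_n$, $M^2Y$, $L_hMY$ and $L_h^2Y$ have compact support in $K$. By the choice of $\eta$,
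\begin{equation}\label{eq-grid}
u_n=\psi\quad\text{and}\quad\Delta^2u_n=L_h^2Y\qquad\text{on }\Omega_h .
\end{equation}

The balls used at step $n$ contain no point of an earlier grid. Indeed, for $m<n$ and integers $a,b$ with $0<a<p_n$, primality gives $|a/p_n-b/p_m|\ge1/(p_np_m)\ge\rho$. Thus the limit $u=\lim u_n$, which lies in $C^7(\Omega)$ and vanishes outside $K$, satisfies \eqref{eq-grid} in place of $u_n$ for every $n$.

On the $n$th grid, take $U=M^2Y$, $V=L_hMY$ and $Q=0$. Then $L_hU=MV$ and $L_hV=ML_h^2Y=Mf$, where $f=\Delta^2u$. Both $U$ and $V$ vanish outside $K$, and $3h<\frac13$, so the boundary conditions and \eqref{eq-aug} hold with all terms equal to zero. Finally $E^q=0$ and $E^u=\psi-M^2Y$, and \eqref{eq-choice} gives the lower bound.
\end{proof}

\end{document}
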